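# Singular covariance matrices are least favourable for the MATS: exact finite-sample size in every dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MATS of Friedrich and Pauly is a scale-invariant statistic for multivariate factorial designs with unequal, possibly singular covariance matrices. Its calibration has so far been justified only asymptotically. We study its worst-case null distribution for normal data and fixed sample sizes, over all numbers of endpoints and all group-wise covariance matrices.

For a hypothesis given by one between-group contrast, the MATS is a sum of $d$ dependent squared Welch statistics. We prove that $d$ times a squared Student quantile is the exact worst-case critical value at all small levels if and only if every group has at least six observations. With five or fewer it fails at every level. The range of valid levels does not depend on the dimension, and its endpoint tends to $0.215\ldots$ as the smallest group grows. The tail bound holds for every weighted average of squared Welch statistics. Its proof rests on the isoperimetric inequality in real projective space.

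## 1. Motivation and Introduction

Studies with small groups often record many endpoints, measured in different units and sometimes linearly related. For such data Friedrich and Pauly [4] proposed the modified ANOVA-type statistic (MATS). Like the statistics of [11, 12], it studentizes each endpoint separately. It is therefore scale invariant and needs neither equal nor invertible covariance matrices.

The bootstrap tests in [4] are justified for fixed dimension and growing samples. Small samples are examined by simulation, and high dimensions are left for future work. The related high-dimensional theory, for instance [3, 17], is asymptotic too. Exact tests are available for other statistics: one can pair observations across groups [1, 10] and then apply a spherical test [8]. The decision then depends on an arbitrary pairing.

We ask how heavy the null tail of the MATS itself can be for given sample sizes, when the dimension and the covariance matrices are unrestricted. Two boundary cases are classical.

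* With one endpoint, the worst case for Welch's statistic is Student's law with the degrees of freedom of the smallest group (Hsu [6], Mickey and Brown [9]).
* With known variances, the worst case is perfect correlation, precisely for levels up to $0.215\ldots$ (Székely and Bakirov [13]).

This suggests that a covariance matrix of rank one, concentrated in the smallest group, is least favourable. A similar principle underlies the conservative test of Geisser and Greenhouse [5].

The two results do not combine directly, because every endpoint has its own random denominator. Averaging decreases a statistic in the convex order, but that order does not control tail probabilities without a correction factor, cf. [16]. In fact the conjectured statement is false for groups of at most five observations. We prove it from six observations on. The transition occurs because $|y|^{-2}$ is strictly superharmonic on $\mathbb R^\nu\setminus\{0\}$ exactly when $\nu\ge5$.

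The central step is a deterministic inequality on the sphere. Its proof uses Talenti's level-set method [14] and Viana's solution of the isoperimetric problem in projective space [15]. Passing from coordinatewise Student statistics to spherical caps is a standard device, used for false discovery rates in [18]. The Scheffé–Bennett pairing enters only as a coupling in the proofs.

Section 2 fixes the model and Section 3 states the results. Tests and confidence regions follow in Section 4, and Section 5 discusses the limitations. The proofs are in the supplementary material.

## 2. Statistical Model, Hypotheses and Test Statistics

We observe independent vectors
$$X_{ij}\sim\mathcal N_d(\mu_i,V_i),\qquad i=1,\dots,a,\quad j=1,\dots,n_i,$$
with arbitrary $d$, arbitrary $V_i\ge0$ and $n_i\ge2$. The group means and empirical covariance matrices are $\bar X_i$ and $\widehat V_i$. We write $I_d$ for the identity matrix, $J_d$ for the matrix of ones, and put
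$$\nu=\min_i n_i-1 .$$

Let $h_\ell=(h_{\ell1},\dots,h_{\ell a})$, $\ell=1,\dots,q$, be coefficient vectors with $h_{\ell i}\in\mathbb R^d$. Define
$$\tau_\ell^2=\sum_i\frac{h_{\ell i}^\top V_ih_{\ell i}}{n_i},\qquad 
\widehat\tau_\ell^{\,2}=\sum_i\frac{h_{\ell i}^\top\widehat V_ih_{\ell i}}{n_i},\qquad 
T_\ell=\frac{\sum_i h_{\ell i}^\top(\bar X_i-\mu_i)}{\widehat\tau_\ell}.$$
We assume only that $\tau_\ell>0$. For fixed weights $w_\ell>0$ with sum one, we study
$$F=\sum_{\ell=1}^q w_\ell T_\ell^2. \tag{2.1}$$

Consider the hypothesis $H_0:\sum_i g_i\mu_i=0$, where groups with $g_i=0$ are discarded. This covers the two-sample problem and all main effects and interactions of two-level factors, hence every hypothesis in the simulations of [4]. With $\widehat\sigma_{is}^2=(\widehat V_i)_{ss}$, the MATS is
$$Q_N=\sum_{s=1}^d\frac{(\sum_i g_i\bar X_{is})^2}{\sum_i g_i^2\widehat\sigma_{is}^2/n_i}. \tag{2.2}$$
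Under $H_0$, the ratio $Q_N/d$ has the form (2.1). So does the sum statistic of [4, Section 4.2], divided by $q$, for any family of endpoint-wise contrasts in any factorial design.

## 3. Least Favourable Covariance Matrices

Let $t_\nu$ be a Student variable and define $c_{\nu,\alpha}$ by $\Pr(t_\nu^2>c_{\nu,\alpha})=\alpha$. We are interested in the inequality
$$\Pr(F>c_{\nu,\alpha})\le\alpha. \tag{3.1}$$
Let $\alpha_\nu$ be the supremum of all $\alpha'\in[0,1)$ such that (3.1) holds for every $\alpha\in(0,\alpha']$ and every model and statistic of Section 2 with this $\nu$. Thus $\alpha_\nu$ is uniform in the number of groups, the dimension, the covariance matrices, the coefficient vectors and the weights. If $\alpha_\nu>0$, then (3.1) also holds at $\alpha=\alpha_\nu$, by monotone convergence.

Put $\Psi(x)=\Pr(\chi_1^2>x)$, and let $x_0=1.5364\ldots$ be the positive root of $\Psi(x)=e^{-x}$.

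**Theorem 3.1.**

*(a) $\alpha_\nu>0$ for every $\nu\ge5$.*

*(b) $\alpha_\nu\to\Psi(x_0)=0.215\ldots$ as $\nu\to\infty$. In particular, $\inf_{\nu\ge5}\alpha_\nu>0$.*

*(c) Fix the sample sizes and the contrast in (2.2), and let*
$$\mathrm{size}(\alpha)=\sup_{d\ge1}\ \sup_{V_1,\dots,V_a}\ \Pr\nolimits_{H_0}\big(Q_N>d\,c_{\nu,\alpha}\big),$$
*where the $V_i$ have positive diagonals. Then*
$$\mathrm{size}(\alpha)\ \begin{cases}=\alpha&\text{if }\nu\ge5\text{ and }0<\alpha\le\alpha_\nu,\\ >\alpha&\text{if }\nu\in\{3,4\}\text{ and }0<\alpha<1,\\ =1&\text{if }\nu\in\{1,2\}\text{ and }0<\alpha<1.\end{cases}$$

Part (a) comes from a geometric result. Let $\sigma$ be the uniform distribution on the sphere $S^\nu\subset\mathbb R^{\nu+1}$. For unit vectors $u_1,\dots,u_q$ put
$$f_\ell(e)=\frac{(u_\ell^\top e)^2}{1-(u_\ell^\top e)^2},\qquad s_{k\ell}=1-(u_k^\top u_\ell)^2 .$$
Under $\sigma$, each $\nu f_\ell$ is distributed as $t_\nu^2$. Throughout, we abbreviate double averages by
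$$\langle b_{k\ell}\rangle=\sum_{k,\ell}w_kw_\ell\, b_{k\ell}.$$

**Theorem 3.2.** *For every $\nu\ge5$ there are $\gamma_0,\eta>0$, depending only on $\nu$, such that for all unit vectors, all weights and all $\gamma\ge\gamma_0$,*
$$\sigma\Big(\sum_\ell w_\ell f_\ell>\gamma\Big)\le\Pr(t_\nu^2>\nu\gamma)\,\big\{1-\eta\,\langle\min(1,\gamma s_{k\ell})\rangle\big\}.$$

The deficit term is what allows us to pass to unequal covariance matrices.

We do not compute the numbers $\alpha_\nu$. The following simpler bound is not sharp, but it is explicit and holds at every level.

**Proposition 3.3.** *For $\nu\ge3$ and $c>0$,*
$$\Pr(F>c)\le\Pr(t_\nu^2>c)+1.4\,\mathrm E\Big(\frac{\nu}{c\,\chi^2_\nu}-\frac13\Big)_+ .$$

## 4. Statistical Applications

In this section $\nu\ge5$ and $\alpha\le\alpha_\nu$.

### 4.1 Statistical tests

The test $\mathbb 1\{Q_N>d\,c_{\nu,\alpha}\}$ has level $\alpha$ in every dimension, including $d$ larger than the total sample size. It requires only the univariate Welch statistics. No constant smaller than $c_{\nu,\alpha}$ has this property, because $Q_N/d$ tends in law to $t_\nu^2$ when a smallest group has covariance $J_d$ and the other covariances tend to zero.

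A general linear hypothesis, for example the equality of $a$ mean vectors, can be tested by applying (3.1) to any family of contrasts that defines it. Applying the test to every subfamily gives a closed procedure with familywise error rate at most $\alpha$.

In a homoscedastic model with pooled variances, the statistic has the same law as in a one-group model with $\nu=\sum_i n_i-a$. Inequality (3.1) then holds with this larger value of $\nu$.

### 4.2 Confidence regions

Let $\widehat\theta_\ell=\sum_i h_{\ell i}^\top\bar X_i$. By (3.1), the ellipsoid
$$\Big\{\theta\in\mathbb R^q:\ \sum_\ell w_\ell\frac{(\widehat\theta_\ell-\theta_\ell)^2}{\widehat\tau_\ell^{\,2}}\le c_{\nu,\alpha}\Big\}$$
covers $(\sum_i h_{\ell i}^\top\mu_i)_\ell$ with probability at least $1-\alpha$. In the setting of (2.2), this is the ellipsoid of [4] with the bootstrap quantile replaced by $d\,c_{\nu,\alpha}$. Its infimal coverage is then exactly $1-\alpha$.

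## 5. Conclusions and Discussion

The most singular covariance matrices govern the finite-sample tail of the MATS exactly when every group has at least six observations. Theorem 3.1 joins the bounds of Hsu and of Székely and Bakirov, and it shows where their natural common extension fails.

There are three limitations.

* The data are assumed normal, and a worst-case critical value is conservative when the endpoints are weakly correlated.
* The $5\%$ level is covered for all sufficiently large $\nu$, but we do not know whether $\alpha_\nu\ge0.05$ for every $\nu\ge5$. For a given pair $(\nu,\alpha)$, the explicit guarantee is Proposition 3.3.
* For hypotheses of between-group rank greater than one, the results cover sums of squared Welch statistics. The worst case of the MATS proper remains open there.

---

# Supplementary Material

## 6. Proofs

We use three published results.

**(SB)** [13]. If $Q$ is a nonnegative quadratic form in centred normal variables with $\mathrm EQ=1$, then $\Pr(Q>x)\le\sup_m\Pr(\chi_m^2>mx)$. The supremum equals $\Psi(x)$ for $x>x_0$.

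**(LO)** [7]. Let $G$ be a centred Gaussian vector in a separable Banach space and $K$ a closed symmetric convex set. If $\Pr(G\in K)=\Pr(\chi_1^2\le y)$, then $\Pr(G\in\sqrt t\,K)\ge\Pr(\chi_1^2\le ty)$ for $t\ge1$.

**(V)** [15]. Among regions of given volume in $\mathbb{RP}^\nu$, the least boundary measure is attained by a tubular neighbourhood of a projective subspace $\mathbb{RP}^j$, $0\le j\le\nu-1$.

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $\nu$. The letter $C$ denotes absolute constants.

### Proof of Theorem 3.2

Put $\bar f=\sum_\ell w_\ell f_\ell$. Let $f^*$ and $\bar f^*$ be the decreasing rearrangements on $(0,1)$ of $f_1$ and $\bar f$. For $p\in(0,1)$ set
$$K_\ell=\{f_\ell>f^*(p)\},\qquad D=\{\bar f>\bar f^*(p)\}.$$
The set $K_\ell$ is a pair of opposite caps of radius $\vartheta$, where $f^*(p)=\cot^2\vartheta$. Let $I(p)$ be its boundary measure, with the same normalization as $\sigma$.

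A tube of small measure $p$ around $\mathbb{RP}^j$ has boundary measure $\asymp p^{1-1/(\nu-j)}$, which is smallest for $j=0$. By (V), there is therefore $p_1>0$ such that every smooth antipodally symmetric region of measure $p\le p_1$ has boundary measure at least $I(p)$. We take $p_1$ so small that $\vartheta\le\pi/8$. For $p\le p_1$,
$$p\asymp\vartheta^\nu,\qquad I(p)\asymp\vartheta^{\nu-1},\qquad f^*(p)\asymp\vartheta^{-2}. \tag{6.1}$$

The function $\bar f$ is rational and nonconstant. It is smooth away from the points $\pm u_\ell$, where it tends to infinity. Hence its level sets are null and it has finitely many critical values. It follows that $\sigma(D)=p$, and that $\bar f^*$ is continuous everywhere and smooth off a finite set. We study
$$\Gamma(p)=\int_0^p(f^*-\bar f^*).$$

*Step 1: a differential inequality.* The spherical Laplacian of $\cot^2$ gives
$$-\Delta f_\ell=b(f_\ell),\qquad b(x)=2(\nu-4)x^2+2(\nu-5)x-2 .$$
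The flux of $\nabla f_\ell$ through a sphere of radius $\varepsilon$ about a pole is $O(\varepsilon^{\nu-4})$. So the poles contribute nothing to Green's formula, and at regular levels
$$\Phi:=\int_{\partial D}|\nabla\bar f|=\sum_\ell w_\ell\int_D b(f_\ell)\,d\sigma .$$
By the coarea formula, $-1/\bar f^{*\prime}(p)=\int_{\partial D}|\nabla\bar f|^{-1}$. The Cauchy–Schwarz and isoperimetric inequalities therefore give
$$-\bar f^{*\prime}(p)\le\Phi/I(p)^2\qquad(p\le p_1).$$
For a single $f_\ell$ equality holds, with $\Phi_0=\int_{K_\ell}b(f_\ell)\,d\sigma$ in place of $\Phi$. Thus $\Gamma''\le-(\Phi_0-\Phi)/I^2$.

Write $\gamma=f^*(p)$. Since $\sigma(K_\ell)=\sigma(D)$ and $b$ is increasing on $[0,\infty)$,
$$\Gamma(p)=\sum_\ell w_\ell\int_{K_\ell\triangle D}|f_\ell-\gamma|\,d\sigma,\qquad 
\Phi_0-\Phi=\sum_\ell w_\ell\int_{K_\ell\triangle D}|b(f_\ell)-b(\gamma)|\,d\sigma. \tag{6.2}$$
For $\nu\ge5$ and $x\ge0$ we have $|b(x)-b(\gamma)|\ge2\gamma|x-\gamma|$. Hence $\Phi_0-\Phi\ge2\gamma\Gamma(p)\ge0$. By (6.1) there is $v=v(\nu)>0$ such that, off a finite set,
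$$\Gamma''(p)\le-v\,\Gamma(p)/p^2\qquad(0<p\le p_1). \tag{6.3}$$
In particular, $\Gamma$ is nonnegative, concave and continuously differentiable on $(0,p_1]$, with $\Gamma(0+)=0$.

*Step 2: $\Gamma$ increases near zero.* Let $p\le p_2:=\min(p_1/4,\ vp_1/32)$. Concavity and nonnegativity give $\Gamma\ge\Gamma(p)/2$ on $[p,2p]$ and $\Gamma(2p)\le2\Gamma(p)$. They also give
$$\Gamma'(2p)\ge-\frac{\Gamma(2p)}{p_1-2p}\ge-\frac{4\Gamma(p)}{p_1}.$$
Integrating (6.3) over $[p,2p]$, we obtain
$$f^*(p)-\bar f^*(p)=\Gamma'(p)\ge\Gamma(p)\Big(\frac v{4p}-\frac4{p_1}\Big)\ge\frac{v\,\Gamma(p)}{8p}. \tag{6.4}$$

*Step 3: a lower bound for $\Gamma$.* Every point of $K_\ell\setminus K_k$ lies in $K_\ell\triangle D$ or in $K_k\triangle D$. So (6.2) gives
$$\Gamma(p)\ge\tfrac12\Big\langle\int_{K_\ell\setminus K_k}\min(f_\ell-\gamma,\ \gamma-f_k)\,d\sigma\Big\rangle .$$
Fix $k,\ell$ with $s_{k\ell}>0$. Choose the sign of $u_k$ so that its angle $\beta$ with $u_\ell$ is at most $\pi/2$, and put $m=\min(\beta,\vartheta)$.

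Consider the points at distance $\theta\in[\vartheta-m/8,\ \vartheta-m/16]$ from $u_\ell$ whose direction at $u_\ell$ makes an angle of at least $2\pi/3$ with the direction towards $u_k$. They have measure $\gtrsim m\vartheta^{\nu-1}$. By the spherical law of cosines, their distance $\theta'$ from $u_k$ satisfies
$$\cos\theta'\le\cos\theta\cos\beta-\tfrac12\sin\theta\sin\beta\le\cos(\theta+m/4).$$
Thus $\theta'\ge\vartheta+m/8$. Their distance from $-u_k$ is at least $\pi/2-\vartheta\ge\vartheta+m/8$.

On this set both $f_\ell-\gamma$ and $\gamma-f_k$ are $\gtrsim m\vartheta^{-3}$. The integral is therefore $\gtrsim m^2\vartheta^{\nu-4}\asymp p\gamma\,(m/\vartheta)^2$. Since $(m/\vartheta)^2\ge\min(1,\gamma s_{k\ell})$,
$$\Gamma(p)\gtrsim p\,\gamma\,S(\gamma),\qquad S(\gamma):=\langle\min(1,\gamma s_{k\ell})\rangle. \tag{6.5}$$

*Step 4: conclusion.* By (6.4) and (6.5) there is $\eta=\eta(\nu)\in(0,1/2]$ with
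$$\bar f^*(p)\le f^*(p)\{1-\eta S(f^*(p))\}\qquad(p\le p_2).$$
Given $\gamma\ge f^*(p_2)$, put $\gamma'=\gamma/\{1-\eta S(\gamma)\}$ and $p'=\sigma(f_1>\gamma')$. As $S$ is nondecreasing, $\bar f^*(p')\le\gamma$. Hence $\sigma(\bar f>\gamma)\le p'$.

The Student density shows that $\gamma\,\sigma(f_1>\gamma)$ is decreasing for large $\gamma$, because $\nu>2$. For such $\gamma$ we have $p'\le(\gamma/\gamma')\,\sigma(f_1>\gamma)$, which is the assertion. $\square$

### A lemma on quadratic forms

**Lemma 6.1.** *Let $Q=\sum_j\lambda_jN_j^2$ with independent standard normal $N_j$, where $\lambda_1\ge\lambda_2\ge\dots\ge0$ and $\sum_j\lambda_j=1$. Put $\delta=1-\sum_j\lambda_j^2$.*

*(i) For $x>0$, $\ \Pr(Q>x)\le\Psi(x)+(\delta/x)\,\mathbb 1\{x\le x_0\}$.*

*(ii) For $x>0$, $\ |\Pr(Q>x)-\Psi(x)|\le C\delta\,x^{-1}e^{-x/4}$.*

*(iii) For each compact interval $J\subset(x_0,\infty)$ there is $\kappa>0$ such that $\Pr(Q>x)\le\Psi(x)-\kappa\delta$ for all $x\in J$ and all such $Q$.*

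*Proof.* Write $Q=\lambda_1N_1^2+Q'$ and $\varepsilon=1-\lambda_1=\mathrm EQ'$. Then $\varepsilon\le\delta\le2\varepsilon$ and $\mathrm EQ'^2\le3\varepsilon^2$.

(i) The function $H=1-\Psi$ is concave and increasing, with $H(0)=0$. Hence
$$\Pr(Q\le x)\ge\mathrm EH((x-Q')_+)\ge H(x)(1-\varepsilon/x)\ge H(x)-\delta/x.$$
For $x>x_0$ use (SB).

(ii) The upper bound follows from (i). For the lower bound, $\Pr(Q>x)\ge\Psi(x/\lambda_1)$. For $u\le1$ and $y=x/u$,
$$\frac{d}{du}\Psi(x/u)=\frac{y^2|\Psi'(y)|}{x}\le Cx^{-1}e^{-x/4}.$$
Integrate over $u\in[\lambda_1,1]$.

(iii) The bounded function $(\lambda,y)\mapsto\Psi((x-y)_+/\lambda)$ is smooth near $(1,0)$. Taylor expansion gives, uniformly in $x\in J$,
$$\Pr(Q>x)=\Psi(x)-|\Psi'(x)|(x-1)\varepsilon+O(\varepsilon^2).$$
This proves the claim for small $\varepsilon$.

For the remaining forms we use compactness. The nonincreasing nonnegative sequences $\lambda$ with sum at most one form a compact subset of $\ell^2$. Put $Q_\lambda=1+\sum_j\lambda_j(N_j^2-1)$. The probability $\Pr(Q_\lambda>x)$ is jointly continuous in $\lambda$ and $x>1$. By (SB) and approximation, it is at most $\Psi(x)$ for $x>x_0$. It suffices to show that equality at some $x_1>x_0$ forces $\lambda_1=1$.

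Suppose equality holds at $x_1$. Then $\lambda\ne0$. Write $Q_\lambda=s+Q''$ with $s=1-\sum_j\lambda_j$.

Assume that for some $x\in(x_0,x_1)$ we had $\Pr(Q_\lambda\le x)=H(y)$ with $y>x$. With $t=x_1/x$, (LO) would give
$$\Pr(Q_\lambda\le x_1)\ge\Pr(Q''\le t(x-s))\ge H(ty)>H(x_1),$$
a contradiction. So equality holds throughout $(x_0,x_1)$.

The Laplace transform $L(z)=\prod_j(1+2z\lambda_j)^{-1/2}$ of $Q''$ is holomorphic off the negative axis. For $|\arg z|\le3\pi/4$,
$$|1+2z\lambda_j|^2\ge\max\big(\tfrac12,\ 1-4\lambda_j|\mathrm{Re}\,z|\big).$$
As $\sum_j\lambda_j<\infty$, it follows that $L(z)=O(|z|^{-1/2}e^{\zeta|\mathrm{Re}\,z|})$ in this sector for every $\zeta>0$. The inversion contour can thus be bent onto the rays $\arg z=\pm3\pi/4$. This shows that the distribution function of $Q_\lambda$ is real analytic on $(s,\infty)$.

It therefore equals $H$ on that whole interval. Hence $s=0$ and $Q_\lambda\sim\chi_1^2$. Comparing variances gives $\lambda_1=1$. $\square$

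### A coupling

Let $Z_\ell=T_\ell\widehat\tau_\ell/\tau_\ell$. Then $Z\sim\mathcal N_q(0,R)$ for a correlation matrix $R$. Put $r_{k\ell}=1-R_{k\ell}^2$.

Helmert's transformation gives $(n_i-1)\widehat V_i=\sum_{j<n_i}E_{ij}E_{ij}^\top$, where the $E_{ij}\sim\mathcal N_d(0,V_i)$ are independent of each other and of $Z$. Following [1, 10], define $Y_\ell\in\mathbb R^\nu$ by
$$Y_{\ell j}=\tau_\ell^{-1}\sum_i n_i^{-1/2}h_{\ell i}^\top E_{ij},\qquad j=1,\dots,\nu.$$
The vectors $Z$ and $(Y_{\ell j})_\ell$, $j\le\nu$, are independent with common law $\mathcal N_q(0,R)$. Set
$$U_\ell=\frac{|Y_\ell|^2}{\nu},\quad M_\ell=\frac1{U_\ell},\quad \bar M=\sum_\ell w_\ell M_\ell,\qquad 
\widehat U_\ell=\frac{\widehat\tau_\ell^{\,2}}{\tau_\ell^2},\quad \widehat M_\ell=\frac1{\widehat U_\ell},\quad\widehat M=\sum_\ell w_\ell\widehat M_\ell .$$
Let $M\sim\nu/\chi_\nu^2$ and $\psi(x)=\Psi(1/x)$. Then $\mathrm E\psi(M/c)=\Pr(t_\nu^2>c)$.

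Exchangeability within groups, sign symmetry and independence between groups give $\mathrm E(U_\ell\mid\widehat V_1,\dots,\widehat V_a)=\widehat U_\ell$. By Jensen's inequality, $\mathrm E\Lambda(\widehat U)\le\mathrm E\Lambda(U)$ for every nonnegative convex $\Lambda$ on $(0,\infty)^q$. This has three consequences.

First, harmonic means are concave and $\Psi$ is convex and decreasing, so
$$\mathrm E\psi(\widehat M/c)\le\mathrm E\psi(\bar M/c). \tag{6.6}$$
Second, for increasing convex $\varphi\ge0$,
$$\mathrm E\varphi(W)\le\mathrm E\varphi(M)\qquad\text{for }W\in\{M_\ell,\bar M,\widehat M_\ell,\widehat M\}. \tag{6.7}$$
Third, for $p>0$,
$$\mathrm E(\widehat M_k\widehat M_\ell)^p\le\mathrm E(M_kM_\ell)^p. \tag{6.8}$$

Given $\widehat U$, the statistic $F=\sum_\ell w_\ell\widehat M_\ell Z_\ell^2$ equals $\widehat M$ times a form $Q$ as in Lemma 6.1, with
$$\delta=\langle r_{k\ell}\widehat M_k\widehat M_\ell\rangle\big/\widehat M^2. \tag{6.9}$$
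The same holds for $F^\circ=\sum_\ell w_\ell M_\ell Z_\ell^2$ given $U$, with $M_\ell,\bar M$ in place of $\widehat M_\ell,\widehat M$.

### Proof of Theorem 3.1(a)

Fix $\nu\ge5$. For $c\ge1$ put $A(c)=\langle\min(1,c\,r_{k\ell})\rangle$.

*The deficit for $F^\circ$.* Let $G_\ell=(Z_\ell,Y_\ell)\in\mathbb R^{\nu+1}$ and $u_\ell=G_\ell/|G_\ell|$. Then $F^\circ=\nu\bar f(e_1)$, where $e_1$ is the first unit vector. The joint law of the $G_\ell$ is invariant under a common rotation. Hence $\Pr(F^\circ>c)=\mathrm E\,\sigma(\bar f>c/\nu)$.

Write $G_k=R_{k\ell}G_\ell+\sqrt{r_{k\ell}}\,\xi$ with $\xi$ standard normal and independent of $G_\ell$. Let $\xi_\perp$ be the component of $\xi$ orthogonal to $G_\ell$. Then
$$s_{k\ell}\ge r_{k\ell}\,\frac{|\xi_\perp|^2}{(|G_\ell|+|\xi|)^2}.$$
The last factor lies in $(0,1]$ and its law depends only on $\nu$. Theorem 3.2 therefore yields $\eta'=\eta'(\nu)>0$ such that, for $c\ge\max(1,\nu\gamma_0)$,
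$$\Pr(F^\circ>c)\le\Pr(t_\nu^2>c)-\eta'c^{-\nu/2}A(c). \tag{6.10}$$

*The comparison error.* Put $\chi(x)=x^{-1}e^{-1/(4x)}$. Lemma 6.1(ii) and (6.9) give
$$|\Pr(F>c)-\mathrm E\psi(\widehat M/c)|\le Cc^{-2}\big\langle r_{k\ell}\,\mathrm E\,\widehat M_k\widehat M_\ell\,\chi(\widehat M/c)\big\rangle. \tag{6.11}$$

Apply (6.7) with $\varphi(x)=(x-t/2)_+$. All four variables listed there then satisfy $\Pr(W>t)\lesssim t^{-\nu/2}$ for $t>0$. Since $\nu>4$, this implies $\mathrm E(W^2\mathbb 1_B)\lesssim\Pr(B)^{1-4/\nu}$ for every event $B$.

If $r=r_{k\ell}>0$, the joint density of $(Y_k,Y_\ell)$ is at most $r^{-\nu/2}\exp\{-(|y|^2+|y'|^2)/4\}$. By (6.8), therefore, $\mathrm E(\widehat M_k\widehat M_\ell)^{\nu/3}\lesssim r^{-\nu/2}$.

The Cauchy–Schwarz and Hölder inequalities now give, respectively, the two bounds in
$$\mathrm E\big(\widehat M_k\widehat M_\ell\,\mathbb 1\{\widehat M>t\}\big)\lesssim\min\big(t^{2-\nu/2},\ r^{-3/2}t^{3/2-\nu/2}\big).$$
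The function $\chi$ increases on $(0,1/4]$ and decreases afterwards. Thus $\chi(x)\le\int_0^{1/4}\chi'(y)\mathbb 1\{x>y\}\,dy$. Moreover, $\chi'$ vanishes to infinite order at zero. The right side of (6.11) is consequently
$$\lesssim c^{-\nu/2}\big\langle\min\{r_{k\ell},(c\,r_{k\ell})^{-1/2}\}\big\rangle\le c^{-\nu/2-1/3}A(c).$$
The same argument gives the same bound for $|\Pr(F^\circ>c)-\mathrm E\psi(\bar M/c)|$.

Combining these two bounds with (6.6), we get
$$\Pr(F>c)-\Pr(F^\circ>c)\lesssim c^{-\nu/2-1/3}A(c).$$
Beyond a threshold for $c$ that depends only on $\nu$, the deficit in (6.10) absorbs this error. $\square$

### Proof of Theorem 3.1(b)

Fix $c_0\in(x_0,4)$. We show that, for all sufficiently large $\nu$, the bound $\Pr(F>c)\le\Pr(t_\nu^2>c)$ holds for all $c\ge c_0$ and all models.

We need an estimate for pairs of denominators. With $r=r_{k\ell}$ and $\nu\ge5$,
$$\frac1{(1-r)U_\ell+r}\le\mathrm E(M_k\mid Y_\ell)\le\frac1{(1-r)U_\ell+r(1-4/\nu)}. \tag{6.12}$$
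The lower bound is Jensen's inequality. The upper bound is the estimate $m:=\mathrm E\{1/\chi_\nu^2(\lambda)\}\le1/(\lambda+\nu-4)$ for a noncentral chi-square variable, cf. [2]. To verify it, let $P$ be Poisson with mean $\lambda/2$. Then $m=\mathrm E(\nu-2+2P)^{-1}$ and $\lambda m=\mathrm E\{2P/(\nu-4+2P)\}$, so $(\lambda+\nu-4)m\le1$.

We also use that
$$\psi''(x)=\frac{1-3x}{2\sqrt{2\pi}}\,x^{-7/2}e^{-1/(2x)} \tag{6.13}$$
is bounded on $(0,\infty)$ and positive on $(0,1/3)$.

*Case 1: $c\ge4$.* Put $\theta(x)=\varepsilon(x-0.28)_+^2$, and let $\zeta$ be a convex function with $\zeta'(x)=C(x^2-0.32^2)_+$. By (6.13), we can choose absolute constants $\varepsilon$ small and $C$ large so that $\psi(x)-x\theta(x)+\zeta(x)$ is convex.

Let $x_\ell=M_\ell/c$ and $\bar x=\bar M/c$. Apply Jensen's inequality to this convex function and to $\theta$, and use $\zeta(\bar x)\ge\zeta(x_\ell)+\zeta'(x_\ell)(\bar x-x_\ell)$. The result is
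$$\psi(\bar x)\le\sum_\ell w_\ell\psi(x_\ell)-\langle B(x_\ell)(x_\ell-x_k)\rangle,\qquad B=\theta-\zeta'. \tag{6.14}$$
Here $B=0$ on $(0,0.28]$, $B=\theta>0$ on $(0.28,0.32]$, and $B(x)\ge-Cx^2$ for $x>0.32$.

Fix a pair with $r=r_{k\ell}>0$; the other pairs contribute zero. Put
$$\omega(x)=\frac r{(1-r)/(cx)+r},\qquad\omega_0=\omega(0.32)\ge r.$$
If $x_\ell>0.28$, then $U_\ell<0.9$. For $\nu\ge80$, (6.12) then gives
$$0.05\,x_\ell\,\omega(x_\ell)\le\mathrm E(x_\ell-x_k\mid Y_\ell)\le x_\ell\,\omega(x_\ell).$$
Define
$$P_1=\Pr(0.29\le M/c\le0.30),\qquad P_2=\mathrm E\big[(M/c)^4\,\mathbb 1\{M/c>0.32\}\big].$$
Since $\omega(x)/x$ is decreasing, there is an absolute $\varepsilon'>0$ with
$$\mathrm E\,B(x_\ell)(x_\ell-x_k)\ge\omega_0\,(\varepsilon'P_1-CP_2). \tag{6.15}$$

Next, put $\widehat x_\ell=\widehat M_\ell/c$ and $\widehat x=\widehat M/c$. Since $1/x_0>1/2$, Lemma 6.1(i) and (6.9) give
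$$\Pr(F>c)\le\mathrm E\psi(\widehat x)+C\big\langle r_{k\ell}\,\mathrm E\,\widehat x_k\widehat x_\ell(\widehat x-\tfrac12)_+\big\rangle .$$
The product is at most $\varphi(\widehat x_k)+\varphi(\widehat x_\ell)+\varphi(\widehat x)$, where $\varphi(x)=x^2(x-\frac12)_+$. By (6.7), its expectation is at most $CP_2$.

Combining this with (6.6), (6.14), (6.15) and $r\le\omega_0$, we see that it suffices to show $P_2/P_1\to0$ as $\nu\to\infty$, uniformly in $c\ge4$.

The density $\pi$ of $M/c$ is proportional to $x^{-\nu/2-1}e^{-\nu/(2cx)}$. For $x\ge0.29$ and $c\ge4$ it satisfies $(\log\pi)'(x)\le-\nu/(15x)$. Hence
$$P_1\ge0.01\,\pi(0.3),\qquad P_2\le\pi(0.3)\int_{0.32}^\infty x^4(0.3/x)^{\nu/15}\,dx .$$
The integral tends to zero.

*Case 2: $c_0\le c\le4$.* Choose $c_1\in(x_0,c_0)$, and let $\kappa$ be the constant of Lemma 6.1(iii) for $J=[c_1,5]$. By Lemma 6.1 and (6.9),
$$\Pr(F>c)\le\mathrm E\psi(\widehat M/c)+\langle r_{k\ell}\,\mathrm EW_{k\ell}\rangle,$$
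where
$$W_{k\ell}=\frac{\widehat M_k\widehat M_\ell}{\widehat M^2}\Big(\frac{\widehat M}{c}\,\mathbb 1\{c/\widehat M\le x_0\}-\kappa\,\mathbb 1\{c/\widehat M\in J\}\Big).$$

All limits below are as $\nu\to\infty$, uniformly in the model, the indices and $c$. We have $\mathrm{Var}\,\widehat U_\ell\le2/\nu$, and the fourth moments of $\widehat M_\ell$ stay bounded by (6.7). Hence $\widehat M_\ell\to1$ and $\widehat M\to1$ in $L^1$. Since $|W_{k\ell}|$ is bounded by a constant multiple of $\widehat M_k\widehat M_\ell$, it follows that $\mathrm EW_{k\ell}\to-\kappa$.

On the other hand, $\psi''$ is bounded. Together with the lower bound in (6.12), this gives
$$\mathrm E\psi(\bar M/c)-\mathrm E\psi(M/c)\le C\langle\mathrm EM_\ell(M_\ell-M_k)\rangle
\le C\langle r_{k\ell}\rangle\,\mathrm E\{M(1+M)|M-1|\}=o(1)\langle r_{k\ell}\rangle .$$
By (6.6), therefore,
$$\Pr(F>c)\le\Pr(t_\nu^2>c)-(\kappa-o(1))\langle r_{k\ell}\rangle .$$

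The two cases give $\liminf\alpha_\nu\ge\Psi(c_0)$. Letting $c_0\downarrow x_0$, we obtain $\liminf\alpha_\nu\ge\Psi(x_0)$.

Conversely, let $\alpha>\Psi(x_0)$. Then $c_{\nu,\alpha}\to c$ for some $c<x_0$. If $F$ is the average of two independent copies of $t_\nu^2$, then $\Pr(F>c_{\nu,\alpha})\to e^{-c}>\Psi(c)=\alpha$. Hence $\limsup\alpha_\nu\le\Psi(x_0)$. $\square$

### Proof of Theorem 3.1(c)

Let the covariance matrices of all groups except one smallest group tend to zero. By Fatou's lemma, $\mathrm{size}(\alpha)$ is at least the rejection probability in the one-group model with $\nu+1$ observations and any covariance matrix $V$ with positive diagonal.

Taking $V=J_d$ gives $\mathrm{size}(\alpha)\ge\alpha$. Together with (3.1), this settles the case $\nu\ge5$.

For $\nu\le2$ take $V=I_d$. Since $\mathrm Et_\nu^2=\infty$, the law of large numbers gives $Q_N/d\to\infty$ as $d\to\infty$. So the size is one.

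For $\nu\in\{3,4\}$ take $V=J_d+\varepsilon^2I_d$. Let $(x,y)\in\mathbb R\times\mathbb R^\nu$ be the standard normal component shared by all endpoints. The conditional law of large numbers gives
$$Q_N/d\to\nu(x^2+\varepsilon^2)\,m(y),\qquad m(y)=\mathrm E|y+\varepsilon\xi|^{-2},$$
where $\xi$ is standard normal in $\mathbb R^\nu$. Put $\gamma=c_{\nu,\alpha}/\nu$ and $\varrho=\varepsilon^{3/4}$, and let $\varepsilon\to0$.

For $\nu\le4$, the function $|y|^{-2}$ is subharmonic away from the origin. So for $|y|\ge\varrho$,
$$m(y)\ge(1-\beta)/|y|^2,\qquad\beta=\Pr(\varepsilon|\xi|\ge\varrho)=o(\varepsilon^2).$$
For $|y|<\varrho$, Jensen's inequality gives $m(y)\ge1/(5\varrho^2)$. Consequently the limit of $Q_N/d$ exceeds $c_{\nu,\alpha}$ on the set
$$\{(1-\beta)(x^2+\varepsilon^2)>\gamma|y|^2\}\ \setminus\ \{|y|<\varrho,\ x^2\le5\gamma\varrho^2\}.$$
The removed set has probability $O(\varrho^{\nu+1})=O(\varepsilon^3)$. Since $\log|y|$ has a bounded density, the first set has probability
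$$\alpha+\Pr(\gamma|y|^2-\varepsilon^2<x^2\le\gamma|y|^2)-O(\beta).$$
The middle term is at least a positive multiple of $\varepsilon^2$. So the limit exceeds $c_{\nu,\alpha}$ with probability greater than $\alpha$ for small $\varepsilon$. By Fatou's lemma, the same is true of $Q_N/d$ for large $d$. $\square$

### Proof of Proposition 3.3

Put $\bar\psi(x)=\psi(\min(x,\frac13))+1.4\,(x-\frac13)_+$. By (6.13), $\max\psi'=\psi'(\frac13)<0.47$. So $\bar\psi$ is increasing and convex, and $\bar\psi\ge\psi$.

Since $\psi(\frac13)>0.083$, we have $\bar\psi(x)>\frac12$ for $x\ge1/x_0$ and $\bar\psi(x)>1$ for $x\ge1$. Also $\Pr(\chi_m^2>m)\le\frac12$ for every $m$. Hence (SB) gives $\Pr(Q>1/x)\le\bar\psi(x)$ for all $x>0$.

Conditioning on $\widehat U$ and using (6.7), we conclude that
$$\Pr(F>c)\le\mathrm E\bar\psi(\widehat M/c)\le\mathrm E\bar\psi(M/c)\le\Pr(t_\nu^2>c)+1.4\,\mathrm E(M/c-\tfrac13)_+ .\qquad\square$$
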